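# The $m^{1/6}$ barrier for normal tails of modularity, and networks that break it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significance of a partition of a network is often judged by comparing its modularity with a normal tail. We study how far into the tail this comparison is valid when the vertices receive independent labels from a fixed law $p$. Let $m$ be the number of edges and $\Delta$ the maximum degree. For $p\ne(\frac12,\frac12)$ we give an explicit constant $\theta(p)>0$ and find the exact zone of normal tail equivalence for every sequence of networks with $\limsup\Delta^3/m<\theta(p)$. This zone never goes beyond $o(m^{1/6})$. For $K\ge3$ equally likely labels, $\theta=K-2$, and this constant is sharp: there are networks with $\Delta^3/m\to K-2$ whose tails are normal up to $m^{7/40}$. For two equally likely labels, every zone between $m^{1/6}$ and $m^{1/2-\varepsilon}$ occurs for connected planar networks of bounded degree, and the exponent $1/2$ cannot be exceeded.

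*Keywords:* modularity; Cramér moderate deviations; zone of normal convergence; pseudorandom graphs.

*MSC 2020:* 05C82, 60F10.

## 1. Introduction

A community detection algorithm returns a partition whether or not the network has communities. To assess the outcome, Li and Qi [11] proposed comparing its modularity with that of a random labeling. The $p$-values of interest are very small, so what matters is the relative error of the normal approximation. The model is as follows.

Let $G$ be a simple graph with $n$ vertices, $m$ edges, adjacency matrix $A$, degrees $k_i$ and maximum degree $\Delta$. Newman's modularity [13] of the labeling $(c_1,\dots,c_n)$ is
$$
Q=\frac1{2m}\sum_{i,j}B_{ij}\delta_{c_i,c_j},\qquad B_{ij}=A_{ij}-\frac{k_ik_j}{2m}.
$$
Under *free labeling*, the $c_i$ are independent with law $p=(p_1,\dots,p_K)$. In this paper $K\ge2$ and $p$ are fixed, and every $p_a$ is positive. Put $p_{(l)}=\sum_ap_a^l$ and $v=p_{(2)}+p_{(2)}^2-2p_{(3)}$. By [11], the variable $H=mQ$ satisfies
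$$
\mathbb EH=-\frac{1-p_{(2)}}{4m}\sum_ik_i^2,\qquad
V:=\operatorname{Var}H=v\sum_{i<j}B_{ij}^2+(p_{(3)}-p_{(2)}^2)\sum_iB_{ii}^2. \tag{1.1}
$$
Let $W=(H-\mathbb EH)/\sqrt V$ be the standardized modularity.

We consider sequences of networks with $m\to\infty$ and suppress the index. A sequence $a\ge0$ is a *normal range* for $W$ if
$$
\sup_{0\le x\le a}\left|\frac{\mathbb P(W>x)}{1-\Phi(x)}-1\right|\to0 .
$$
We say that $W$ *has zone* $L$ if its normal ranges are exactly the sequences $a=o(L)$.

Li and Qi proved asymptotic normality of $W$ under conditions on the network. Miao and Yin [12] studied its Cramér moderate deviations in terms of a parameter $\eta\asymp\Delta^{1/2}m^{-1/4}$. Their error bound has leading term $x^3\eta$, so it tends to zero for $x=o(\eta^{-1/3})$. They also assert that every $a=o(\eta^{-1})$ is a normal range. For bounded degrees, these two ranges are $o(m^{1/12})$ and $o(m^{1/4})$.

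For a sum of $m$ independent, identically distributed variables with an exponential moment, Cramér's theorem gives the range $o(m^{1/6})$. The wider Linnik zones require further moments to agree with the Gaussian ones; see [10]. For quadratic forms in bounded independent variables, Fang and Koike [7, Theorem 3.4] obtained a range given by the operator norm of the normalized matrix to the power $-1/3$; see also Saulis and Statulevičius [14]. For a matrix with $O(m)$ nonzero rows this range is $O(m^{1/6})$. Cai, Zhang and Zhang [5] recently obtained the classical error bound and range for locally dependent sums with bounded neighborhoods. For the related count of monochromatic edges, the role of four-cycles in the central limit theorem was identified by Bhattacharya, Diaconis and Mukherjee [4]; see also [3].

These moderate deviation theorems guarantee a range for a whole class of models. Here we ask whether *any* network does better than $m^{1/6}$. The question is constrained because the law of the labels is prescribed and only a zero-one matrix may be chosen. We prove an obstruction that applies to all networks below an explicit degree threshold. For equally likely labels, we construct networks at the threshold that overcome it.

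Section 2 states the results, Section 3 collects the lemmas, and Section 4 proves the theorems. The letters $c$ and $M$ stand for positive constants that may change from line to line. They may depend on $p$ and on other parameters declared fixed.

## 2. Main results

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and set
$$
X_i=e_{c_i}-p,\qquad h_{ij}=\langle X_i,X_j\rangle,\qquad \Sigma=\operatorname{diag}(p)-pp^{\mathsf T},\qquad
\theta(p)=\frac{\mathbb Eh_{12}^3}{\operatorname{tr}\Sigma^3}.
$$
The numerator of $\theta(p)$ is the squared norm of the tensor $\mathbb EX_1^{\otimes3}$, whose diagonal entries are $p_a(1-p_a)(1-2p_a)$. Hence $\theta(p)>0$ unless $p=(\frac12,\frac12)$. For the uniform law, $\theta=K-2$.

Write $N_3$ and $N_4$ for the numbers of triangles and four-cycles in $G$.

**Theorem 2.1.** *Let $p\neq(\frac12,\frac12)$, and assume that*
$$
\limsup\Delta^3/m<\theta(p). \tag{2.1}
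$$
*Then $W$ and $-W$ both have zone*
$$
L=\frac{\sqrt m}{\max\{(m+N_3)^{1/3},\,N_4^{1/4}\}} .
$$
*In particular, every normal range is $o(m^{1/6})$.*

**Remark 2.1.** Since $N_3\le m\Delta$ and $N_4\le m\Delta^2$, under (2.1) we have $L\ge c(\sqrt m/\Delta)^{1/3}\asymp\eta^{-2/3}$. This is the square of the range delivered by the error bound of [12].

On the other hand, if $\Delta=o(m^{1/6})$, then $m^{1/6}=o(\eta^{-1})$. Thus, when $p\ne(\frac12,\frac12)$, the tail equivalence for all $x=o(\eta^{-1})$ asserted in [12, Theorem 2.2] fails for *every* such sequence of networks.

The law excluded from Theorem 2.1 behaves quite differently.

**Theorem 2.2.** *Let $p=(\frac12,\frac12)$, fix $0<\varepsilon\le\frac13$, and let $m^{1/6}\le L_m\le m^{1/2-\varepsilon}$. There are connected planar networks with $m$ edges, and with maximum degree bounded in terms of $\varepsilon$ alone, for which $W$ and $-W$ both have zone $L_m$.*

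**Remark 2.2.** The exponent $1/2$ is optimal. For any network, $W$ depends on at most $2m$ labels, so $\mathbb P(W>x)$ is either zero or at least $(\min_ap_a)^{2m}$. Every normal range is therefore $O(\sqrt m)$.

**Remark 2.3.** The construction rests on Lemma 3.5: for every $r$ there is a finite graph in which the size of a uniformly random cut has exactly the first $r$ moments of a Gaussian variable.

The last theorem shows that, for equally likely labels, the strict inequality in (2.1) cannot be relaxed.

**Theorem 2.3.** *Let $p$ be uniform on $K\ge3$ labels. There is a sequence of networks with $\Delta^3/m\to K-2$ for which $m^{7/40}$ is a normal range of both $W$ and $-W$.*

**Remark 2.4.** Since $7/40>1/6$, the best attainable exponent jumps when $\Delta^3/m$ reaches $K-2$. The cause is the correction $k_ik_j/2m$ in the definition of modularity. In a nearly regular triangle-free network it contributes a negative skewness, which at this degree cancels the skewness of the individual edges. We do not claim that $7/40$ is optimal, or that $\theta(p)$ is sharp for nonuniform $p$.

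## 3. Some auxiliary lemmas

The first two lemmas are versions of Cramér's conjugate method. The second is close to the theory of normality zones in [8]. The variables $Y$ in both lemmas take finitely many values.

**Lemma 3.1.** *Consider a sequence of variables $Y$, events $\mathcal E$, and numbers $x\ge1$ and $T$ with $T/x\to\infty$. Put*
$$
\psi(s)=e^{-x^2/2-\mathrm ixs}\,\mathbb E[e^{(x+\mathrm is)Y};\mathcal E].
$$
*If $\int_{-T}^T|\psi(s)-e^{-s^2/2}|\,ds\to0$, then $\mathbb P(Y>x+u,\ \mathcal E)\sim1-\Phi(x+u)$ uniformly for $|u|\le2$.*

*Proof.* The function $\psi$ is the Fourier transform of the measure
$$
\nu(\cdot)=e^{-x^2/2}\,\mathbb E[e^{xY};\,Y-x\in\cdot\,,\ \mathcal E].
$$
With $g(y)=e^{-y}\mathbf 1_{y>0}$, we have
$$
\mathbb P(Y>x+u,\ \mathcal E)=e^{-x^2/2-xu}\int g(x(y-u))\,\nu(dy).
$$
If $\nu$ is replaced by the standard normal law $\nu_0$, the right side becomes $1-\Phi(x+u)$, and the integral is at least $c/x$.

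Given $\delta>0$, choose continuous integrable functions $g_-\le g\le g_+$ with compactly supported Fourier transforms and $\int(g_+-g_-)\le\delta$. Such functions are constructed in [9]. Fourier inversion gives
$$
\int g_\pm(x(y-u))\,(\nu-\nu_0)(dy)=o(1/x)
$$
uniformly in $u$. Also $\int(g_+-g_-)(x(y-u))\,\nu_0(dy)\le\delta/x$. Letting $\delta\to0$ proves the lemma. ∎

**Lemma 3.2.** *Let $L\to\infty$. Suppose that $\mathbb Ee^{zY}=\exp\{z^2/2+f(z/L)\}$ for $|z|<\rho L$, where $\rho>0$ is fixed and the functions $f$ are analytic, uniformly bounded and zero at the origin. If*
$$
\liminf\big(|f'''(0)|+|f^{(4)}(0)|\big)>0,
$$
*then $Y$ and $-Y$ have zone $L$.*

*Proof.* For $1\le x=o(L)$, apply Lemma 3.1 with $T=\sqrt{xL}$ and $\mathcal E$ the whole space. Its hypothesis holds because $|f(w)|\le M|w|$. Hence every $a=o(L)$ is a normal range.

Conversely, suppose that a normal range is at least $\delta L$ along a subsequence, where $0<\delta<\rho$. Fix $0<w<\delta/2$, put $y=wL$, and write
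$$
\mathbb Ee^{yY}=\int_{\mathbb R}ye^{yu}\,\mathbb P(Y>u)\,du .
$$
The part $u<0$ contributes at most $1$. The part $u>2y$ contributes $O(1)$, because $\mathbb P(Y>u)\le Me^{2y^2-2yu}$. On $[0,2y]$ the tail is equivalent to the normal tail. Thus $\mathbb Ee^{yY}\sim e^{y^2/2}$, which means $f(w)\to0$.

By Vitali's theorem, $f\to0$ locally uniformly along the subsequence. This contradicts the assumption on the derivatives. The same argument applies to $-Y$. ∎

In the next two lemmas we assume $\Delta^2\le2m$. The rows of $B$ sum to zero, so
$$
H=\frac12\sum_{i,j}B_{ij}h_{ij}=\sum_eb_eh_e .
$$
Here $e$ runs over unordered pairs of vertices, loops included, with $b_{ij}=B_{ij}$ for $i\ne j$ and $b_{ii}=B_{ii}/2$. We have $|h_e|\le2$, and $\mathbb E(h_{ij}\mid c_j)=0$ for $i\neq j$.

Put $\Pi=kk^{\mathsf T}/2m$ and $A^+=A+\Pi$. Then
$$
|B_{ij}|\le A^+_{ij}\le2,\qquad \sum_jA^+_{ij}=2k_i,\qquad \operatorname{tr}A^+\le\Delta,\qquad
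\operatorname{tr}(A^+)^\ell-\operatorname{tr}A^\ell\le(2\Delta)^\ell. \tag{3.1}
$$
The last bound holds because each word of length $\ell$ in $A$ and $\Pi$ that contains $\Pi$ has rank at most one and norm at most $\Delta^\ell$. Since $\Pi_{ij}\le\Delta^2/2m$ and $\sum_{i,j}\Pi_{ij}^2\le\Delta^2$, we also have
$$
\sum_{i<j}B_{ij}^l=m+O(\Delta^2)\quad(l=2,3),\qquad V=vm+O(\Delta^2). \tag{3.2}
$$

**Lemma 3.3.** *The cumulants of $H$ satisfy*
$$
\kappa_3(H)\ge\operatorname{tr}\Sigma^3\,\big(\theta(p)m+6N_3-\Delta^3\big)-M\Delta^2,
$$
$$
\kappa_4(H)=24N_4\operatorname{tr}\Sigma^4+O(m\Delta+\Delta^4).
$$

*Proof.* By multilinearity,
$$
\kappa_j(H)=\sum_{e_1,\dots,e_j}b_{e_1}\cdots b_{e_j}\,\kappa(h_{e_1},\dots,h_{e_j}). \tag{3.3}
$$
A term vanishes if the multigraph formed by $e_1,\dots,e_j$ is disconnected or has a leaf, that is, a vertex of degree one.

For $j=3$, the remaining multigraphs are triple edges, triangles, and multigraphs with a loop on at most two vertices. By (3.1), the last class contributes $O(\Delta^2)$, and so do the terms of $\operatorname{tr}B^3$ with a repeated index. Since $\mathbb Eh_{12}h_{23}h_{31}=\operatorname{tr}\Sigma^3$, (3.2) gives
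$$
\kappa_3(H)=\operatorname{tr}\Sigma^3\,\big(\theta(p)m+\operatorname{tr}B^3\big)+O(\Delta^2).
$$
Ignore isolated vertices, and put $y_i=(Ak)_i/k_i$ and $\bar k=\sum_ik_i^2/2m$. These numbers lie in $[0,\Delta]$. Expanding $(A-\Pi)^3$ yields
$$
\begin{aligned}
6N_3-\operatorname{tr}B^3&=3\sum_i\frac{k_i^2}{2m}\,y_i(y_i-\bar k)+\bar k^3\\
&\le3\bar k\Delta(\Delta-\bar k)+\bar k^3=\Delta^3-(\Delta-\bar k)^3\le\Delta^3 .
\end{aligned}
$$
This proves the first assertion.

For $j=4$, connected multigraphs on at most three vertices contribute $O(m\Delta)$. The only other nonzero terms are four-cycles. Each has $24$ orderings and joint cumulant $\operatorname{tr}\Sigma^4$. Along a cycle,
$$
\Big|\prod B_e-\prod A_e\Big|\le\prod A_e^+-\prod A_e ,
$$
and by (3.1) these differences sum to $O(\Delta^4)$. ∎

The next proof uses a polymer expansion, a standard tool for Potts partition functions; see [15].

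**Lemma 3.4.** *The function $F(z)=\log\mathbb Ee^{zH}-z\,\mathbb EH-Vz^2/2$ is analytic for $|z|\le c/\Delta$. On this disc,*
$$
|F(z)|\le M\mathcal R,\qquad\text{where}\quad \mathcal R=1+(m+N_3)|z|^3+N_4|z|^4 .
$$

*Proof.* Put $f_e=e^{zb_eh_e}-1$, $\omega_e=4|z|A_e^+$ and $\delta=8|z|$. For small $c$,
$$
|f_e|\le\omega_e\le\delta,\qquad\sum_j\omega_{ij}\le8c,\qquad|\mathbb E(f_{ij}\mid c_j)|\le\delta\omega_{ij}\quad(i\ne j).
$$
A *polymer* $\gamma$ is a nonempty connected set of pairs. Let $|\gamma|$ be its number of vertices, and let $w(\gamma)=\mathbb E\prod_{e\in\gamma}f_e$. We regard a polymer as a spanning tree together with extra pairs, and use three estimates.

1. There are at most $4^{s-1}$ rooted plane trees on $s$ vertices. So the sum of $\prod\omega_e$ over trees with $s$ vertices through a given vertex is at most $(32c)^{s-1}$. The sum over all trees with $s\ge2$ vertices is at most $Mm|z|(32c)^{s-2}$.
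2. On a given set of $s$ vertices, $\sum\omega_e\le\min(s^2\delta,s)$. So the sets of at least $j$ extra pairs have total weight at most $(s^2\delta)^je^s$.
3. Integrating out the label of a leaf gains a factor $\delta$. Two leaves gain $\delta^2$, unless $\gamma$ is a single edge.

Every polymer has a leaf or an extra pair. Therefore
$$
\sum_{\gamma\ni i}4^{|\gamma|}|w(\gamma)|\le M|z|\qquad\text{for every vertex }i. \tag{3.4}
$$

If $\gamma$ is neither a single pair nor a cycle, its numbers of leaves and extra pairs add up to at least two. Such polymers contribute at most $Mm|z|^3$ to $\sum_\gamma4^{|\gamma|}|w(\gamma)|$. Cycles contribute at most
$$
\sum_{\ell\ge3}(16|z|)^\ell\operatorname{tr}(A^+)^\ell\le M\mathcal R .
$$
Here we used (3.1), $\operatorname{tr}A^3=6N_3$, and $\operatorname{tr}A^\ell\le\Delta^{\ell-4}(8N_4+4m\Delta)$ for $\ell\ge4$. Single pairs contribute at most $M(m|z|^2+1)$. Hence
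$$
\sum_{\gamma\text{ not a single pair}}|w(\gamma)|\le M\mathcal R,\qquad
|z|\sum_\gamma4^{|\gamma|}|w(\gamma)|\le M\mathcal R. \tag{3.5}
$$

For a vertex set $U$, let $Z_U=\mathbb E\prod_{e\subset U}(1+f_e)$. Expand the product and separate the component of a vertex $i\in U$. This gives
$$
\frac{Z_U}{Z_{U\setminus i}}=1+\sum_{\gamma\ni i,\ \gamma\text{ in }U}w(\gamma)\frac{Z_{U\setminus\gamma}}{Z_{U\setminus i}},
$$
where $U\setminus\gamma$ is $U$ without the vertices of $\gamma$. By (3.4) and induction on $|U|$, we have $Z_U\ne0$ and $|Z_U/Z_{U\setminus i}-1|\le M|z|\le\frac12$. Indeed, the induction hypothesis bounds each ratio on the right by $2^{|\gamma|}$. It also shows that this ratio is $1+O(|z|4^{|\gamma|})$.

Take logarithms with $U=\{1,\dots,i\}$ and sum over $i$. Each polymer occurs once, so (3.5) gives
$$
\log\mathbb Ee^{zH}=\sum_e\mathbb Ef_e+O(\mathcal R).
$$
Finally, Taylor's formula and (1.1) give $\sum_e\mathbb Ef_e=z\,\mathbb EH+Vz^2/2+O(m|z|^3+\Delta|z|^2)$. ∎

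For a graph $\Gamma$ with $e(\Gamma)$ edges, put $Y_\Gamma=\sum_{ij\in\Gamma}\tau_i\tau_j$, where the $\tau_i$ are independent uniform signs. This variable is independent of any one sign. Consequently, if two graphs are glued at a single vertex, their contributions are independent and their cumulants add.

**Lemma 3.5.** *For every $r$ there is a connected planar bipartite graph $\Gamma$, with at least one edge, such that $\kappa_j(Y_\Gamma)=0$ for $3\le j\le r$.*

*Proof.* We may take $r\ge6$ even. Let $\mathcal C$ be the class of connected planar bipartite graphs with at least one edge. It is closed under gluing at a vertex. Put $u=\tanh t$ and $P_\Gamma(u)=\mathbb E\prod_{ij\in\Gamma}(1+u\tau_i\tau_j)$. Since $\mathbb Ee^{tY_\Gamma}=(\cosh t)^{e(\Gamma)}P_\Gamma(u)$,
$$
\log\mathbb Ee^{tY_\Gamma}-\frac{e(\Gamma)t^2}2=\log P_\Gamma(u)-e(\Gamma)\Big(\frac{u^4}{12}+\frac{4u^6}{45}+\cdots\Big).
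$$
For $\Gamma\in\mathcal C$, this is an even series in $u$ with rational coefficients and no terms below $u^4$. Let $\beta(\Gamma)$ be the vector of its coefficients of $u^4,u^6,\dots,u^r$. It is additive under gluing, and we need $\beta(\Gamma)=0$.

We claim that no nonzero vector $\alpha=(\alpha_4,\alpha_6,\dots,\alpha_r)$ satisfies $\langle\alpha,\beta(\Gamma)\rangle\ge0$ throughout $\mathcal C$. Suppose that one does, and let $j$ be the largest index with $\alpha_j\ne0$.

*Case $j\le6$.* For an edge, a four-cycle and a six-cycle, the first two coordinates of $\beta$ are
$$
\Big(-\frac1{12},-\frac4{45}\Big),\qquad\Big(\frac23,-\frac{16}{45}\Big),\qquad\Big(-\frac12,\frac7{15}\Big).
$$
These vectors span $\mathbb R^2$, and their sum with weights $24,15,16$ is zero. Hence $\alpha=0$, a contradiction.

*Case $j\ge8$.* We use generalized theta graphs, familiar from the study of chromatic roots [16]. Fix $\lambda\ge0$ and an even $\ell$ with $4\le\ell<j$. Join two vertices by $N$ paths of length $2$ and $N'=\lfloor\lambda N^{\ell/2}\rfloor$ paths of length $\ell$, all internally disjoint. The resulting graph $\Gamma$ lies in $\mathcal C$, and
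$$
P_\Gamma(u)=\tfrac12(1+u^2)^N(1+u^\ell)^{N'}+\tfrac12(1-u^2)^N(1-u^\ell)^{N'} .
$$
As $N\to\infty$, we have $P_\Gamma(y/\sqrt N)\to\cosh(y^2+\lambda y^\ell)$ locally uniformly in $y\in\mathbb C$, while $e(\Gamma)=o(N^{j/2})$. Thus
$$
N^{-j/2}\langle\alpha,\beta(\Gamma)\rangle\to\alpha_j\,C(\ell,\lambda),\qquad
C(\ell,\lambda)=[y^j]\log\cosh(y^2+\lambda y^\ell).
$$
It suffices to show that $C$ takes both signs. Write $C_0=[y^j]\log\cosh(y^2)$ and expand
$$
\log\cosh(y^2+\lambda y^\ell)=\log\cosh(y^2)+\lambda y^\ell\tanh(y^2)+\tfrac12\lambda^2y^{2\ell}\operatorname{sech}^2(y^2)+O(y^{3\ell}).
$$
Then $C(j-2,\lambda)=C_0+\lambda$, which is positive for large $\lambda$. Negative values are obtained as follows.

| $j$ | $\ell$ | $C(\ell,\lambda)$ | negative for |
|---|---|---|---|
| $8$ | $6$ | $-\frac1{12}+\lambda$ | $\lambda=0$ |
| $12$ | $6$ | $\frac1{45}-\frac\lambda3+\frac{\lambda^2}2$ | $\lambda=\frac13$ |
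| $10$, or at least $14$ | $j-6$ | $C_0-\frac\lambda3$ | large $\lambda$ |

This proves the claim.

The convex cone generated by the vectors $\beta(\Gamma)$ is therefore the whole space. By Carathéodory's theorem, $-\beta(\text{edge})$ is a nonnegative combination of linearly independent vectors $\beta(\Gamma_i)$. The coefficients are rational because the vectors are. Clearing denominators and gluing the corresponding numbers of copies gives the required graph. ∎

**Lemma 3.6** (Alon [2]). *For infinitely many $D$ there is a triangle-free $r$-regular graph on $D$ vertices, with $r\asymp D^{2/3}$, all of whose adjacency eigenvalues except the largest are $O(D^{1/3})$ in absolute value.*

## 4. Proofs of the main results

**Proof of Theorem 2.1.** Put $\Lambda=\max\{(m+N_3)^{1/3},N_4^{1/4}\}$. By (2.1), $\Delta=O(m^{1/3})=O(\Lambda)$. Lemma 3.4 shows that $f(w)=F(w/\Lambda)$ is analytic and uniformly bounded on a fixed disc. Moreover,
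$$
\mathbb Ee^{zW}=\exp\{z^2/2+f(z\Lambda/\sqrt V)\},
$$
and $\sqrt V/\Lambda\asymp L\to\infty$ by (3.2) and the bounds $N_3\le m\Delta$, $N_4\le m\Delta^2$.

By Lemma 3.3 and (2.1), for large $m$,
$$
f'''(0)=\kappa_3(H)/\Lambda^3\ge c(m+N_3)/\Lambda^3,
$$
where $c$ depends on the gap in (2.1). If the right side tends to zero along a subsequence, then along it $\Lambda^4=N_4$ eventually and $m^{4/3}=o(N_4)$. In that case Lemma 3.3 gives $f^{(4)}(0)\to24\operatorname{tr}\Sigma^4>0$. Lemma 3.2 now completes the proof. ∎

**Proof of Theorem 2.2.** Take $\Gamma$ from Lemma 3.5 with $r\ge\max(6,1/\varepsilon)$. Put $\Lambda=\sqrt m/L_m$, so that $m^\varepsilon\le\Lambda\le m^{1/3}$.

Form a chain with exactly $m$ edges from $N_3=\lfloor\Lambda^3/3\rfloor$ triangles, as many copies of $\Gamma$ as fit, and fewer than $e(\Gamma)$ single edges. Consecutive pieces share one vertex, and no vertex lies in three pieces. The resulting network $G$ is connected and planar, and its degrees are bounded in terms of $r$. Since cumulants add,
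$$
\kappa_j(Y_G)=N_3\,\kappa_j(Y_\triangle)+O(1)\quad(3\le j\le r),\qquad\kappa_3(Y_\triangle)=6 .
$$

Here $h_{ij}=\tau_i\tau_j/2$, so loops contribute only a constant to $H$. By flipping one sign at a time, we see that a term of (3.3) vanishes unless its multigraph is connected and has all degrees even. Such a multigraph remains connected when any one edge is removed.

Substitute $B=A-\Pi$ in (3.3). In a product containing a factor $\Pi_e$, bound that factor by $M/m$. By (3.1), the remaining connected product sums to $O(m)$. Hence
$$
\kappa_j(H)=2^{-j}\kappa_j(Y_G)+O(1)\qquad(3\le j\le r).
$$

By Lemma 3.4, $|F|\le Mm$ on a fixed disc. Cauchy's estimates then give, uniformly for $|w|\le1$,
$$
F(w/\Lambda)=\sum_{j=3}^r\frac{\kappa_j(H)\,w^j}{j!\,\Lambda^j}+O(m\Lambda^{-r-1})\longrightarrow\frac{w^3}{24}.
$$
Since $\sqrt V/\Lambda\asymp L_m$, Lemma 3.2 applies. ∎

**Proof of Theorem 2.3.** We take a random subgraph of a blow-up of Alon's graph and control it by a second moment argument, as is done for spin glasses at high temperature [1].

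For uniform labels,
$$
h_{ij}=\delta_{c_i,c_j}-\frac1K,\qquad v=\frac{K-1}{K^2},\qquad v_3:=\mathbb Eh_{12}^3=\frac{(K-1)(K-2)}{K^3}.
$$
Because $h_{ij}$ takes only two values, $h_{ij}^2-v$ and $h_{ij}^3-v_3$ are constant multiples of $h_{ij}$.

*Step 1: construction.* Let $A_0$ be the adjacency matrix of the graph in Lemma 3.6, and put $J=A_0/r-\mathbf 1\mathbf 1^{\mathsf T}/D$. Since that graph has no triangles,
$$
\operatorname{tr}J=\operatorname{tr}J^3=-1,\qquad\operatorname{tr}J^2=\frac Dr-1,\qquad\|J\|+\operatorname{tr}J^4=O(D^{-1/3}). \tag{4.1}
$$
Replace each vertex by a block of $b=D^4$ vertices and each edge by a complete bipartite graph. Call the result $G^*$, and set
$$
n=D^5,\qquad d=\sqrt{(K-2)n/2},\qquad q=\frac d{rb},\qquad\bar m=\frac{nd}2 .
$$
Then $d^3=(K-2)\bar m$, and
$$
d\asymp D^{5/2},\qquad \bar m\asymp D^{15/2},\qquad q\asymp D^{-13/6}.
$$

Let $G$ retain each edge of $G^*$ independently with probability $q$. We write $\mathbf E$ for expectation over $G$ and keep $\mathbb E$ for the labels. Call $G$ *typical* if
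$$
|m-\bar m|\le\sqrt{\bar m}\log D,\qquad\max_i|k_i-d|\le\sqrt d\log D .
$$
By Chernoff's bound, $G$ is typical with probability tending to one. Typical graphs satisfy $\Delta^3/m\to K-2$.

Put $S=\sum_iX_i$ and $\xi_a=b^{-1/2}\sum_{i\in\text{block }a}X_i$. Write $|\xi|^2=\sum_a|\xi_a|^2$, so that $|S|^2\le n|\xi|^2$. We first study
$$
H_0=\sum_{e\in G}h_e-\frac d{2n}|S|^2,\qquad Y=\frac{H_0-\mu_0}{\sqrt{V_0}},
$$
where $\mu_0=-(K-1)d/(2K)$ and $V_0=v(\bar m-d^2/2)$.

Let $\mathcal X$ be the set of integers $x$ with $1\le|x|\le2\bar m^{7/40}$, so that $|\mathcal X|\asymp D^{21/16}$. Let $T=D^{21/16}\log D$. For $x\in\mathcal X$ and $|s|\le T$, put
$$
t=\frac x{\sqrt{V_0}},\qquad z=\frac{x+\mathrm is}{\sqrt{V_0}}.
$$
Then $|t|d=O(D^{1/16})$ and $|z|\le\zeta:=MD^{-39/16}\log D$. All estimates below are uniform in $x$ and $s$.

The function $\varphi(w)=\log(1+q(e^w-1))$ satisfies
$$
\varphi(w)=qw+\tfrac12q(1-q)w^2+\tfrac16qw^3+O(q^2|w|^3+q|w|^4).
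$$
Also,
$$
q\sum_{e\in G^*}h_e=\frac d{2r}\sum_{a,a'}(A_0)_{aa'}\langle\xi_a,\xi_{a'}\rangle=O(d|\xi|^2). \tag{4.2}
$$
Define
$$
U=\frac d2\sum_{a,a'}J_{aa'}\langle\xi_a,\xi_{a'}\rangle,\qquad
\Theta(z)=\frac{K-1}2\sum_{j=1}^3\frac1j\Big(\frac{zd}K\Big)^j\operatorname{tr}J^j .
$$
The identities (4.1) and $d^3=(K-2)\bar m$ give
$$
\Theta(z)=z\mu_0+\tfrac12\big(V_0-\bar m(1-q)v\big)z^2-\tfrac16\bar mv_3z^3 .
$$
The agreement of the cubic terms is where the constant $K-2$ is used.

Now sum $\varphi(zh_e)$ over $e\in G^*$, and note that $\bar mq\zeta^3+\bar m\zeta^4\to0$. For every labeling we obtain
$$
\mathbf Ee^{(x+\mathrm is)Y}=\exp\Big\{\frac{(x+\mathrm is)^2}2+zU-\Theta(z)+O(\zeta^2d|\xi|^2)+o(1)\Big\}. \tag{4.3}
$$
We shall also use
$$
|tU|\le o(1)|\xi|^2,\qquad\Theta(t)=o(D),\qquad|\mathcal X|\,\zeta^2dD=O(D^{-1/16}\log^2D). \tag{4.4}
$$

*Step 2: an exponential moment.* Put
$$
S_1=\sum_i(k_i-d)X_i,\qquad R=|\xi|^2+|S_1|^2/\bar m .
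$$
Fix a labeling and tilt the law of $G$ by $e^{xY}$. The edges remain independent, with probabilities $q(1+\beta_0+\beta_1h_e)$, where $\beta_0,\beta_1=O(\zeta)$. The tilted mean of $S_1$ is
$$
\bar S_1=\beta_0dS+\beta_1q\sum_iX_i\sum_{j:\,ij\in G^*}h_{ij}.
$$
The inner sum is at most $r\sqrt b\,|\xi|$ in absolute value. Hence
$$
|\bar S_1|\le M\zeta\big(d\sqrt n+\bar m/\sqrt b\big)|\xi|=o(1)\sqrt{\bar m}\,|\xi| .
$$

For typical $G$ we have $|S_1-\bar S_1|\le M\bar m$. For $0\le y\le M\bar m$, Bernstein's inequality bounds the tilted probability of $|S_1-\bar S_1|>y$ by $2Ke^{-cy^2/\bar m}$. So, for a small constant $c_1>0$, the tilted expectation of $e^{c_1|S_1|^2/\bar m}\mathbf 1_{\rm typical}$ is at most $Me^{o(1)|\xi|^2}$.

Hoeffding's inequality gives $\mathbb Ee^{c_0|\xi|^2}\le2^D$ for some $c_0>0$. Take $c_1\le c_0/2$. Then (4.3) and (4.4) yield
$$
\mathbf E\big[\mathbf 1_{\rm typical}\,\mathbb Ee^{xY+c_1R}\big]\le e^{x^2/2+D}.
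$$
By Markov's inequality and a union bound, with probability tending to one,
$$
\mathbb Ee^{xY+c_1R}\le e^{x^2/2+2D}\qquad\text{for all }x\in\mathcal X. \tag{4.5}
$$

Fix $M_0=\max(4,8/c_1)$, and define
$$
\mathcal E=\{|\xi|^2\le M_0D\},\qquad\Psi=e^{-x^2/2-\mathrm ixs+(x+\mathrm is)Y},\qquad\psi_x(s)=\mathbb E[\Psi;\mathcal E].
$$

*Step 3: the mean of $\psi_x$.* We first prove that
$$
\mathbb E[e^{tU};\mathcal E]=(1+o(1))\,e^{\Theta(t)}. \tag{4.6}
$$
Replace the $\xi_a$ by independent $N(0,\Sigma)$ vectors $g_a$. The unrestricted expectation is then
$$
\det(I-tdJ/K)^{-(K-1)/2}=\exp\big\{\Theta(t)+O\big((td)^4\operatorname{tr}J^4\big)\big\}=e^{\Theta(t)+o(1)}.
$$
Since $\|tdJ\|\to0$, the set $\{|g|^2\le3D\}$ carries a fraction $1-o(1)$ of this integral.

Each $\xi_a$ is a rescaled multinomial vector. It lies on a translate of a lattice of mesh $O(b^{-1/2})$ in the hyperplane of zero coordinate sum. For a lattice point $y$ with $|y|^2\le M_0D$, Stirling's formula gives
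$$
\mathbb P(\xi_a=y)=\mathbb P(g_a\in\text{cell of }y)\,\exp\big\{O\big((1+|y|^3)/\sqrt b\big)\big\}.
$$
On $\mathcal E$, these errors sum over $a$ to $O(D^{3/2}/\sqrt b)=o(1)$, and $tU$ varies by $o(1)$ within each product cell. The cells corresponding to $\mathcal E$ cover $\{|g|^2\le3D\}$. This proves (4.6).

On $\mathcal E$, both $|U|$ and $\sup_{|z|\le\zeta}|\Theta'(z)|$ are $O(dD)=o(\sqrt{V_0})$. Thus (4.3) gives
$$
\mathbf E\Psi=\exp\big\{-s^2/2+tU-\Theta(t)+(1+|s|)\,o(1)\big\}\qquad\text{on }\mathcal E. \tag{4.7}
$$
Combining this with (4.6), we get
$$
\max_{x\in\mathcal X}\int_{-T}^T|\mathbf E\psi_x(s)-e^{-s^2/2}|\,ds\to0. \tag{4.8}
$$

*Step 4: the variance of $\psi_x$.* Let primes refer to a second, independent labeling. Then $\mathbf E[\Psi\overline{\Psi'}]=\mathbf E\Psi\,\overline{\mathbf E\Psi'}\,e^\Xi$, where
$$
\Xi=\sum_{e\in G^*}\big[\varphi(zh_e+\bar zh'_e)-\varphi(zh_e)-\varphi(\bar zh'_e)\big].
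$$
Up to third order, the summand involves only $h_eh_e'$, $h_e^2h'_e$ and $h_eh_e'^2$. These are linear combinations of $h_e$, $h'_e$ and $h_eh'_e$, with no constant term.

Put $\chi_a=b^{-1/2}\sum_{i\in\text{block }a}X_i\otimes X_i'$. Formula (4.2) also holds with $h_eh'_e$ and $\chi$ in place of $h_e$ and $\xi$. Since $\bar m\zeta^4=O(\zeta^2dD)$, it follows that
$$
|\Xi|\le M\zeta^2d\,(D+|\chi|^2)\qquad\text{on }\mathcal E\cap\mathcal E'.
$$

Let $\widetilde{\mathbb E}$ denote expectation under the probability measure with density proportional to $e^{tU+tU'}\mathbf 1_{\mathcal E\cap\mathcal E'}$. By (4.4) and (4.6), this density is at most $e^{o(D)}$. Hoeffding's inequality therefore gives $\widetilde{\mathbb E}e^{c|\chi|^2}\le e^D$. By Jensen's inequality, $\widetilde{\mathbb E}e^{\lambda|\chi|^2}\le e^{\lambda D/c}$ for $0\le\lambda\le c$. Hence
$$
\widetilde{\mathbb E}|e^\Xi-1|\le\widetilde{\mathbb E}e^{|\Xi|}-1\le M\zeta^2dD .
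$$
Together with (4.6) and (4.7), this yields
$$
\mathbf E|\psi_x(s)-\mathbf E\psi_x(s)|^2\le Me^{-s^2/2}\zeta^2dD .
$$
By Minkowski's inequality and (4.4),
$$
\sum_{x\in\mathcal X}\mathbf E\Big(\int_{-T}^T|\psi_x(s)-\mathbf E\psi_x(s)|\,ds\Big)^2\le M|\mathcal X|\,\zeta^2dD\to0. \tag{4.9}
$$

*Step 5: return to modularity.* By (4.8) and (4.9), we can choose a deterministic sequence of typical graphs that satisfy (4.5) and
$$
\max_{x\in\mathcal X}\int_{-T}^T|\psi_x(s)-e^{-s^2/2}|\,ds\to0 .
$$
Lemma 3.1 gives, uniformly for positive $x\in\mathcal X$ and $|u|\le2$,
$$
\mathbb P(Y>x+u,\ \mathcal E)\sim1-\Phi(x+u). \tag{4.10}
$$

Put $Y_1=(H-\mu_0)/\sqrt{V_0}$. For a typical graph,
$$
|H-H_0|=\Big|\frac{d^2|S|^2}{4\bar m}-\frac{|dS+S_1|^2}{4m}\Big|\le M\sqrt d\,R .
$$
Thus $x|Y_1-Y|\le M\zeta\sqrt d\,R$, where $\zeta\sqrt d=o(1/D)$.

Let $\mathcal B=\{R>M_0D\}$, an event that contains $\mathcal E^c$. By (4.5) and the choice of $M_0$,
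$$
\mathbb E[e^{xY}+e^{xY_1};\mathcal B]\le2e^{x^2/2-2D}.
$$
So $\mathcal B$ contributes at most $2e^{-x^2/2-xu-2D}=o(1-\Phi(x+u))$ to the tail of either variable at $x+u$. Outside $\mathcal B$ we have $|Y_1-Y|=o(1/x)$. Therefore (4.10) implies $\mathbb P(Y_1>x+u)\sim1-\Phi(x+u)$, uniformly for $|u|\le3/2$.

Finally, (1.1) and typicality give
$$
\mathbb EH-\mu_0=O(\sqrt d\log D),\qquad V-V_0=O\big((\sqrt{\bar m}+d^{3/2})\log D\big).
$$
Hence $\zeta|\mathbb EH-\mu_0|+\zeta^2|V-V_0|\to0$. Uniformly for $0\le y\le m^{7/40}$, the event $\{W>y\}$ is therefore of the form $\{Y_1>y+o(1/T)\}$. Choosing a positive $x\in\mathcal X$ with $|x-y|\le1$ proves the assertion for $W$. The negative elements of $\mathcal X$ give the assertion for $-W$ in the same way. ∎
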